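# Structural Controllability of Multi-Agent Networks: A Parameterized Approximation Scheme for Simultaneous Failures

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the set of pairs $(r,s)$ for which a leader-follower network is joint $(r,s)$-controllable, where $r$ counts link failures and $s$ counts agent failures. Rahimian and Aghdam showed that for jointly critical digraphs this set is the triangle $r+s\le jc$, with $jc$ the joint controllability degree. Here their sufficient condition is replaced by a necessary and sufficient one that can be tested in polynomial time. The main result applies to every digraph. It locates the boundary of the set at any given $s$ to within a factor $1+\varepsilon$ in the number of links, without relaxing the number of agents, and it approximates the height of the boundary above the triangle to the same accuracy. The algorithm is deterministic and takes time $2^{O(s^2\log^2(2s/\varepsilon))}n^{O(1)}$ for $n$ agents. Under the Exponential Time Hypothesis, time $\phi(s)\varepsilon^{-o(s)}n^{O(1)}$ is impossible. The proof rests on a covering theorem for the heavily loaded arcs of an acyclic flow. It also gives an approximation scheme for directed maximum flow interdiction with integer removal costs, parameterized by the budget.

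## 1 Introduction

In a leader-follower network, a few agents receive external inputs and the others are steered through communication links. Controllability of such networks was formulated by Tanner [2]. When the link gains may be chosen freely, the question belongs to the structural theory of Lin [3]. If each follower also feeds back its own state, controllability amounts to the reachability of all followers from the leaders.

Rahimian and Aghdam [1] study this property when links and agents fail together. They introduce joint $(r,s)$-controllability and the joint controllability degree $jc$, which is the size of a smallest set of failures that destroys controllability. Their final theorem [1, Theorem 8] states that a *jointly critical* digraph is joint $(r,s)$-controllable exactly when $r+s\le jc$. For general digraphs they leave the admissible pairs undetermined, and suggest that finding them may be intractable.

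The corresponding graph-theoretic notion is the connectivity pair of Beineke and Harary [4]. Liu and Zhang [5] recently proved the conjectured path packing property of these pairs, but that property does not identify the pairs. Deciding whether two given vertices can be separated by $r$ edges and $s$ vertices is NP-complete [6,7]. It is fixed-parameter tractable in $r+s$ [6], and the algorithm of Kratsch et al. [8] solves it in digraphs in time $2^{O((r+s)^2)}n^{O(1)}$. Bonnet and Cabello [9] prove that the two-terminal problem is W[1]-hard in $s$ alone. Thus, when $r$ is large, one does not expect an exact method substantially faster than trying all $n^{O(s)}$ sets of vertices.

Approximation has been studied under the names of flow interdiction and multi-route cuts. The Lagrangian method of Burch et al. [10] returns either a $(1+\varepsilon)$-approximate solution within the budget, or a solution that may exceed the budget by a factor $1+1/\varepsilon$, and the user cannot choose between these outcomes. Chuzhoy et al. [11] give bicriteria algorithms and conditional hardness results. Chestnut and Zenklusen [12] respect the budget and obtain the factor $2(n-1)$ for undirected flow interdiction.

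The aim of this paper is to remove the hypothesis of joint criticality. Let $\lambda(s)$ be the least number of links whose failure, together with that of at most $s$ followers, destroys controllability. The graph of $\lambda$ is the boundary of the set of admissible pairs. The main result, Theorem 5, computes for **every** digraph a number $\hat\lambda$ with

$$\lambda(s)\le\hat\lambda\le\lambda(s)+\varepsilon\min\{\lambda(s),\ \lambda(s)+s-jc\} \tag{1}$$

in deterministic time $2^{O(s^2\log^2(2s/\varepsilon))}n^{O(1)}$. The exponent of $n$ is an absolute constant, and the error vanishes wherever the boundary lies on the line $r+s=jc$. To the author's knowledge, no approximation scheme that respects the budget $s$ and is fixed-parameter tractable in $s$ and $\varepsilon$ was previously available, even for two terminals in an undirected graph.

One consequence is an exact test whose parameter dependence is quasi-polynomial in $r$, whereas that of [8] is exponential in $r^2$. In addition, Theorem 4 characterizes the digraphs whose admissible pairs form the triangle of [1, Theorem 8].

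Section 2 fixes the notation. Section 3 proves the covering theorem for flows and derives a cut algorithm from it. Section 4 applies these results to joint controllability and gives lower bounds, and Section 5 concludes the paper.

## 2 Preliminaries and Notation

Sets are denoted by script letters, and logarithms are to base 2. All digraphs are finite.

### 2.1 *Information Flow Digraphs and Joint Controllability*

An information flow digraph $\mathscr G=(\mathscr V,\mathscr E)$ has $n$ vertices, called agents, and no parallel edges. Its edges are called links. The leaders form a nonempty proper subset $\mathscr R$ of $\mathscr V$, and no link enters a leader. The other agents are followers. As in [1], the agents are single integrators, and each follower applies a linear feedback of its own state and the states of its in-neighbors. Self-loops are not included in $\mathscr E$. Only the following fact about the dynamics is needed.

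**Theorem 1** ([1, Theorem 1]) *The digraph $\mathscr G$ is controllable if and only if each follower can be reached by a directed path from a leader.*

**Definition 1** *A* failure *is a pair $(\mathscr F,\mathscr S)$ with $\mathscr F\subseteq\mathscr E$ and $\mathscr S\subseteq\mathscr V\setminus\mathscr R$. Its* size *is $|\mathscr F|+|\mathscr S|$. It* isolates *a follower $\nu\notin\mathscr S$ if $\nu$ is unreachable from $\mathscr R$ once $\mathscr F$ and $\mathscr S$ are deleted. It is* fatal *if it isolates some follower or if $\mathscr S=\mathscr V\setminus\mathscr R$. The least value of $|\mathscr F|$ over fatal failures with $|\mathscr S|\le s$ is denoted by $\lambda(s)$.*

Counting the loss of all followers as fatal is the convention of [1]. The link, agent and joint controllability degrees are

$$lc=\lambda(0),\qquad ac=\min\{s:\lambda(s)=0\},\qquad jc=\min_s\,(\lambda(s)+s).$$

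By [1, Theorem 5], $jc=\min\{lc,ac\}$.

**Definition 2** ([1]) *For nonnegative integers $r$ and $s$, the digraph $\mathscr G$ is* joint $(r,s)$-controllable *if no fatal failure has at most $r$ links, at most $s$ agents, and size less than $r+s$. The set of these pairs is the* controllability region *of $\mathscr G$.*

Equivalently, $(r,s)$ belongs to the region if and only if

$$\lambda(s)\ge r\quad\text{and, when } s\ge1,\quad\lambda(s-1)>r. \tag{2}$$

In particular, the region contains $(r,s)$ if $r<\lambda(s)$, and does not contain it if $r>\lambda(s)$.

### 2.2 *Flows and Cuts*

A *network* is a digraph, possibly with parallel arcs, with a source and a sink. Each arc is either *ordinary*, with a nonnegative integer capacity, or *special*. A *cut* is a set $\mathscr X$ of nodes that contains the source but not the sink. The total capacity of the ordinary arcs leaving $\mathscr X$ is $c(\mathscr X)$, and the set of special arcs leaving it is $\mathscr Z(\mathscr X)$. Put

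$$\mu_s=\min\{c(\mathscr X):|\mathscr Z(\mathscr X)|\le s\},\qquad \mu_\infty=\min_{\mathscr X}c(\mathscr X).$$

Flows are nonnegative and run from the source to the sink unless other ends are named. A flow is *acyclic* if its support has no directed cycle. Any flow can be made acyclic in polynomial time without changing its value or increasing it on any arc. The notation $g\le f$ is understood arc by arc.

Dilworth's theorem [13] states that a finite partial order whose antichains have at most $M$ elements can be partitioned into at most $M$ chains. A smallest such partition can be found in polynomial time by bipartite matching [14].

## 3 Heavily Loaded Arcs and Cuts with Few Special Arcs

An acyclic flow of value $mw$ can have arbitrarily many arcs that carry $w$ units, since these arcs may lie in series. It is shown first that they fall into $O(m^2)$ groups, each of which is traversed by a single subflow of value proportional to $w$. This allows the load on an unknown arc to be reduced by guessing only its group.

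### 3.1 *A Covering Theorem for Acyclic Flows*

**Definition 3** *Let $f$ be an acyclic flow and let $w>0$. An arc $a$ is* heavy *if $f(a)\ge w$. For heavy arcs $a$ and $b$, write $a\prec b$ if the head of $a$ is the tail of $b$, or if there is a flow $g\le f$ of value $w/128$ from the head of $a$ to the tail of $b$.*

The proof of the next lemma compares distributions of a random walk through increments of its entropy. This idea is borrowed from the entropy method for random walks [15,16]. The Cauchy–Schwarz step is Le Cam's inequality.

**Lemma 1** *Let $f$ be an acyclic flow of value at most $mw$, where $m\ge1$. Every set of at least $(512m)^2$ heavy arcs contains two arcs with $a\prec b$.*

**Proof.** Put $T=\lceil\log(256m)\rceil$ and $N=4^T-1<(512m)^2$. Let $\mathscr H$ consist of $N$ of the given arcs.

*Step 1: a stationary Markov chain.* Decompose $f$ into weighted paths from the source to the sink, and introduce a new symbol $*$. Whenever a path meets $\mathscr H$ in the arcs $a_1,\dots,a_k$, in this order and with $k\ge1$, add its weight to each of the pairs

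$$(*,a_1),\ (a_1,a_2),\ \dots,\ (a_k,*).$$

Let $J(p,q)$ be the total weight given to $(p,q)$. Each $p\in\mathscr H\cup\{*\}$ has equal incoming and outgoing weight, denoted by $d(p)$. Here $d(a)=f(a)\ge w$ for $a\in\mathscr H$, and $0<d(*)\le mw$. Since $f$ is acyclic, a walk along pairs of positive weight that avoids $*$ never repeats a state.

Put $D=\sum_p d(p)$. Let $(\xi_i)_{i\in\mathbb Z}$ be the stationary Markov chain with $\Pr(\xi_0=p,\xi_1=q)=J(p,q)/D$. It has $4^T$ states, and $\Pr(\xi_0=*)\le m/N$.

*Step 2: overlapping distributions.* Let $h_0$ be the Shannon entropy of $\xi_0$, and let $h(\tau)$ be that of $(\xi_0,\xi_\tau)$. Since $h_0\le h(\tau)\le h_0+2T$, some $\tau\in\{1,2,4,\dots,2^{T-1}\}$ satisfies $h(2\tau)-h(\tau)\le2$. Fix this $\tau$, write $(A,Z,C)=(\xi_0,\xi_\tau,\xi_{2\tau})$, and define

$$\alpha_a(z)=\Pr(Z=z\mid A=a),\qquad \omega_b(z)=\Pr(Z=z\mid C=b),$$
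$$\beta_{ab}(z)=\Pr(Z=z\mid A=a,\ C=b).$$

By stationarity,

$$\mathbb E\log\alpha_A(Z)=\mathbb E\log\omega_C(Z)=h_0-h(\tau).$$

By the Markov property, $(A,Z,C)$ has entropy $2h(\tau)-h_0$, so that

$$\mathbb E\log\beta_{AC}(Z)=h(2\tau)-2h(\tau)+h_0.$$

Jensen's inequality now gives

$$\mathbb E\sum_z\sqrt{\alpha_A(z)\omega_C(z)}\ \ge\ \mathbb E\,\frac{\sqrt{\alpha_A(Z)\omega_C(Z)}}{\beta_{AC}(Z)}\ \ge\ 2^{h(\tau)-h(2\tau)}\ \ge\ \frac14 .$$

For probability vectors $\alpha$ and $\omega$, the Cauchy–Schwarz inequality yields

$$\Big(\sum\sqrt{\alpha\omega}\Big)^2\le\sum\min\{\alpha,\omega\}\cdot\sum\max\{\alpha,\omega\}\le2\sum\min\{\alpha,\omega\}.$$

Taking expectations and using the convexity of the square, one obtains

$$\mathbb E\sum_z\min\{\alpha_A(z),\omega_C(z)\}\ge\frac1{32}. \tag{3}$$

*Step 3: discarding walks through $*$.* Define $\alpha^\circ_a(z)$ in the same way as $\alpha_a(z)$, with the event $Z=z$ intersected with the event that $\xi_0,\dots,\xi_\tau$ all lie in $\mathscr H$. Define $\omega^\circ_b(z)$ similarly, using $\xi_\tau,\dots,\xi_{2\tau}$. Each of the two modifications removes an expected total mass of at most

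$$\frac{(\tau+1)m}{N}\le\frac{2^T\cdot 2m}{4^T}\le\frac1{128}.$$

By (3), there are states $a$ and $b$ for which the numbers $\gamma(z)=\min\{\alpha^\circ_a(z),\omega^\circ_b(z)\}$ sum to at least $1/64$. Necessarily $a,b\in\mathscr H$. Moreover $a\ne b$, because a walk of length $2\tau$ within $\mathscr H$ joins them.

*Step 4: constructing the flow.* Give each walk $(p_0,\dots,p_\tau)$ within $\mathscr H$ the weight $D\Pr(\xi_0=p_0,\dots,\xi_\tau=p_\tau)$. The walks from $a$ to $z$ have total weight $d(a)\alpha^\circ_a(z)\ge w\gamma(z)$. The walks from $z$ to $b$ have total weight $d(b)\omega^\circ_b(z)\ge w\gamma(z)$.

By stationarity, the load that all walks starting at $a$ place on a pair $(p,q)$ is at most

$$D\sum_{k\ge0}\Pr\big(\xi_{-k}=a;\ \ \xi_{-k},\dots,\xi_0\in\mathscr H;\ \ \xi_0=p,\ \xi_1=q\big).$$

A walk within $\mathscr H$ visits $a$ at most once. Hence these events are disjoint up to probability zero, and the load is at most $J(p,q)$. The same argument with time reversed applies to the walks ending at $b$.

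For each $z$, scale the walks from $a$ to $z$ to total weight $w\gamma(z)/2$, and do the same with the walks from $z$ to $b$. All scaling factors are at most $1/2$. The sum is therefore a flow $g'\le J$ from $a$ to $b$ within $\mathscr H$, and its value is at least $w/128$.

To return to the original digraph, consider each pair $(p,q)$ with $g'(p,q)>0$. From each path that contributes to $J(p,q)$, take the piece strictly between $p$ and $q$, with its weight multiplied by $g'(p,q)/J(p,q)$. On each arc $p\in\mathscr H\setminus\{a,b\}$, put the amount of $g'$ that passes through $p$, which is at most $f(p)$. The pieces contain no arc of $\mathscr H$, and different pieces of one path share no arc. The result is a flow bounded by $f$ from the head of $a$ to the tail of $b$, with the same value as $g'$. Thus $a\prec b$. ■

**Theorem 2** *Let $f$ be an acyclic flow of value at most $mw$, where $m\ge1$, and let $\mathscr H$ be any set of heavy arcs. Then $\mathscr H$ can be partitioned into at most $(512m)^2$ classes with the following property. For each class there is a flow $g\le f$ of value $w/128$ such that $g(a)=w/128$ for every arc $a$ of the class. For rational data, the classes and the flows can be computed in polynomial time.*

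**Proof.** Fix a topological order of the support of $f$. A flow bounded by $f$ between two nodes uses only arcs that lie between those nodes in this order. If $a\prec b\prec e$, the two witnessing flows consequently share no arc and do not use $b$. Adding them and placing $w/128$ on $b$ shows that $a\prec e$. The relation is irreflexive by acyclicity, so it is a strict partial order. It can be computed with one maximum flow per pair.

By Lemma 1 and Dilworth's theorem, $\mathscr H$ splits into at most $(512m)^2$ chains. Let $a_1\prec\dots\prec a_k$ be one of them. A path decomposition of $f$ provides flows of value $w/128$, bounded by $f$, from the source to the tail of $a_1$ and from the head of $a_k$ to the sink. Add these to the witnessing flows of consecutive pairs, and place $w/128$ on each $a_i$. The parts share no arc, so their sum is the required flow. ■

The flows supplied by Theorem 2 are called *chain flows*.

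**Example 1** Take many layers of $m$ disjoint arcs, each carrying $w$ units. Join the head of every arc to the tail of every arc of the next layer by an arc carrying $w/m$, and attach the source and the sink at the two ends. Each layer is an antichain, so at least $m$ classes are needed. Only $w/m$ units can pass between arcs of consecutive layers, whereas $w$ units can pass between arcs that are two layers apart. A value independent of $m$ is thus attained only by spreading a chain flow over many paths.

### 3.2 *Cuts with at Most $s$ Special Arcs*

For a set $\mathscr U$ of special arcs and a number $W>0$, let $\mathscr N(\mathscr U,W)$ be the network in which the arcs of $\mathscr U$ have capacity $W$ and the other special arcs have infinite capacity. A uniform cap of this kind is the usual Lagrangian relaxation of the budget [10]. Routine 1 lowers the cap gradually while shrinking the set $\mathscr U$ of candidates.

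Fix an integer $s\ge1$ and rational numbers $B>0$ and $0<\eta\le1/4$, and put $\theta=1/256$. The routine starts with Search$(\mathscr U_0,B)$, where $\mathscr U_0$ is the set of all special arcs.

**Routine 1**

Search$(\mathscr U,W)$:

1. If $\mathscr N(\mathscr U,W)$ has a cut of capacity less than $B$, report one such cut and return.
2. If $W<\eta B/s$, return.
3. Find an acyclic flow $f$ of value $B$ in $\mathscr N(\mathscr U,W)$, and call Reduce$(\mathscr U,W,f,0)$.

Reduce$(\mathscr U,W,f,j)$:

4. Put $\mathscr H=\{a\in\mathscr U:f(a)>(1-\theta)W\}$.
5. Call Search$\big(\mathscr U\setminus\mathscr H,\ (1-\tfrac{\theta}{s+1})W\big)$.
6. If $j<s$, apply Theorem 2 to $f$ and $\mathscr H$ with $w=W/2$. For each chain flow $g$, call Reduce$(\mathscr U,W,f-g,j+1)$.

Each chain flow in step 6 has value $\theta W$.

**Lemma 2** *Every cut $\mathscr X$ reported by Routine 1 satisfies $c(\mathscr X)<B$ and $|\mathscr Z(\mathscr X)|\le s$. If $\mu_s\le(1-\eta)B$, at least one cut is reported. The running time is $2^{O(s^2\log^2(s/\eta))}$ times a polynomial in the input length.*

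**Proof.** The inequality $c(\mathscr X)<B$ is immediate. Put $k=|\mathscr Z(\mathscr X)|$. In the first call every special arc has capacity $B$, so $k=0$.

Any other report is made by a call issued in step 5. With $f$, $W$ and $\mathscr H$ as in that step, one has $\mathscr Z(\mathscr X)\subseteq\mathscr U\setminus\mathscr H$ and

$$c(\mathscr X)+\Big(1-\frac\theta{s+1}\Big)Wk<B.$$

The flow $f$ has value at least $B-s\theta W$, and it carries at most $(1-\theta)W$ on each arc of $\mathscr Z(\mathscr X)$. Hence

$$c(\mathscr X)+(1-\theta)Wk\ge B-s\theta W.$$

Subtraction gives $\frac{s}{s+1}\theta Wk<s\theta W$, and so $k\le s$.

Next, let $\mathscr X^*$ be a cut with $c(\mathscr X^*)\le(1-\eta)B$ whose set $\mathscr S=\mathscr Z(\mathscr X^*)$ has at most $s$ arcs. Consider a call Search$(\mathscr U,W)$ with $\mathscr S\subseteq\mathscr U$, such as the first call, and suppose that it reports nothing in step 1. Then $c(\mathscr X^*)+sW\ge B$. Thus $W\ge\eta B/s$, and step 3 is executed.

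As long as $\mathscr H$ meets $\mathscr S$, follow the branch of step 6 whose class contains an arc of $\mathscr H\cap\mathscr S$. The flow on this arc falls to at most $(1-\theta)W$, and later subtractions do not increase it. After at most $s$ subtractions, $\mathscr H$ is disjoint from $\mathscr S$. Step 5 then issues a call whose candidate set still contains $\mathscr S$ and whose cap is smaller by the factor $1-\theta/(s+1)$. The cap cannot stay above $\eta B/s$ indefinitely, so some call reports a cut.

Finally, whenever step 6 is executed, Theorem 2 applies with $m=2B/W\le2s/\eta$. Each call of Search therefore gives rise to at most $\big((1024s/\eta)^2+1\big)^s$ calls of Reduce, and as many calls of Search, before the cap changes again. The cap takes $O(s\log(s/\eta))$ values. The total number of calls is thus $2^{O(s^2\log^2(s/\eta))}$.

After $i$ changes of the cap, all capacities and prescribed flow values become integers when multiplied by $(256(s+1))^{i+1}$ and by the denominator of $B$. The flows can be chosen with the same property, so the cost of the arithmetic is within the stated bound. ■

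**Theorem 3** *Let $s\ge1$ and $0<\varepsilon\le1$, and consider a network with $\mu_s<\infty$. A cut $\mathscr X$ satisfying*

$$|\mathscr Z(\mathscr X)|\le s,\qquad c(\mathscr X)\le\mu_s+\varepsilon(\mu_s-\mu_\infty)$$

*can be found deterministically in time $2^{O(s^2\log^2(2s/\varepsilon))}$ times a polynomial in the input length.*

**Proof.** Let $f_0$ be an integral maximum flow that uses only ordinary arcs. Lower the capacity of each ordinary arc $a$ by $f_0(a)$, and add a reverse ordinary arc of capacity $f_0(a)$. This subtracts $\mu_\infty$ from $c(\mathscr X)$ for every cut. It therefore suffices to achieve $c(\mathscr X)\le(1+\varepsilon)\mu_s$ in the new network.

By decreasing $\varepsilon$ by a factor of at most two, assume that $1/\varepsilon$ is an integer, and put $\eta=\varepsilon/4$. Run Routine 1 with $B=(1-\eta)^{-i}$ for $i=0,1,\dots$, up to the first value for which $(1-\eta)B$ is at least the total ordinary capacity. Return a reported cut with least $c(\mathscr X)$. The number of runs and the lengths of the numbers $B$ are polynomial in $1/\varepsilon$ and the input length.

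If $\mu_s=0$, the run with $B=1$ gives $c(\mathscr X)=0$, by Lemma 2 and integrality. Otherwise, the first run with $(1-\eta)B\ge\mu_s$ gives

$$c(\mathscr X)<B<\frac{\mu_s}{(1-\eta)^2}\le(1+\varepsilon)\mu_s.$$

This proves the theorem. ■

## 4 Joint Controllability of Arbitrary Digraphs

For a follower $\nu$, a network $\mathscr N_\nu$ is obtained by the standard splitting of vertices. The leaders are merged into the source, and $\nu$ is the sink. Every other follower is replaced by a special arc, with its incoming links attached to the tail and its outgoing links to the head. Each link becomes an ordinary arc of capacity one.

The arcs leaving any cut of $\mathscr N_\nu$ form a failure that isolates $\nu$. Conversely, if a failure isolates $\nu$, the nodes that remain reachable from the source form a cut, and every arc leaving this cut belongs to the failure.

Let $\ell_\nu$ be the number of links from leaders to $\nu$. The following exchange is familiar from the theory of connectivity pairs [7].

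**Lemma 3** *If $(\mathscr F,\mathscr S)$ isolates $\nu$, then $\mathscr F$ contains all $\ell_\nu$ links from leaders to $\nu$. Any other link of $\mathscr F$ can be removed from $\mathscr F$, and one of its ends included in $\mathscr S$, so that the new failure still isolates $\nu$.*

**Proof.** A link from a leader to $\nu$ is itself a path to $\nu$. Every other link has an end that is a follower different from $\nu$, and deleting that end removes the link. ■

### 4.1 *Digraphs with a Triangular Region*

Put $t=jc$, and let $\mathscr K$ be the set of values of $|\mathscr S|$ over the fatal failures $(\mathscr F,\mathscr S)$ of size $t$. The controllability region is called *triangular* if it equals $\{(r,s):r+s\le t\}$.

**Theorem 4** *For every information flow digraph, the following statements hold.*

*a) The region is triangular if and only if $\mathscr K$ meets $\{s-1,s\}$ for each $s=0,\dots,t+1$.*

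*b) The set $\mathscr K$ can be computed with one minimum cut per follower.*

*c) If $\ell_\nu\le2$ for every follower $\nu$, the region is triangular if and only if $lc=ac$.*

**Proof.** The region contains every pair with $r+s\le t$, and it is closed under decreasing either coordinate. It is therefore triangular exactly when it contains none of the pairs $(t+1-s,s)$. By Definition 2, such a pair is excluded exactly when a fatal failure of size $t$ has $s-1$ or $s$ agents. This proves (a).

For (b), give the link arcs of $\mathscr N_\nu$ capacity $n$ and the special arcs capacity $n+1$. A minimum cut yields the least size $\kappa_\nu$ of a failure that isolates $\nu$, and the least number $\sigma_\nu$ of agents in such a failure of that size. Then $t$ is the minimum of $|\mathscr V\setminus\mathscr R|$ and the numbers $\kappa_\nu$.

Suppose that $\kappa_\nu=t$. Each exchange of Lemma 3 then adds a new agent, since the size cannot fall below $t$. The failures of size $t$ that isolate $\nu$ thus realize exactly the agent counts $\sigma_\nu,\dots,t-\ell_\nu$. The set $\mathscr K$ is the union of these intervals, together with $t$ if $t=|\mathscr V\setminus\mathscr R|$.

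For (c), a triangular region has $0,t\in\mathscr K$ by (a), so $lc=ac=t$. Conversely, let $lc=ac$. Both equal $t$, and hence $0,t\in\mathscr K$. Some follower $\nu$ is isolated by $t$ links, so $\mathscr K$ contains $0,\dots,t-\ell_\nu$. Among $0,\dots,t$, only $t-1$ can be missing, and (a) applies. ■

**Remark 1** A jointly critical digraph has $lc=ac$ by [1, Lemmas 4 and 5], and it has $\ell_\nu\le1$ for all $\nu$ by [1, Corollary 1]. Part (c) therefore contains the description of the region in [1, Theorem 8].

**Example 2** The bound on $\ell_\nu$ in (c) cannot be raised. Let three leaders each send links to the followers $\nu,g_1,g_2,g_3$. Let each $g_i$ send links to all vertices of a complete digraph on four further followers.

Consider a failure of size at most three, with at most two links and at most two agents. All survivors among $\nu,g_1,g_2,g_3$ remain reachable, and some $g_i$ survives. This $g_i$ has four internally disjoint paths to each of the last four followers, so the failure is not fatal. Hence $lc=ac=jc=3$, and yet the digraph is joint $(2,2)$-controllable.

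### 4.2 *The Boundary of the Region in General*

The next theorem is the main result of the paper. It requires no criticality or symmetry assumption, and allows any number of leaders.

**Theorem 5** *Let $\mathscr G$ be an information flow digraph with $n$ agents, let $s\ge1$ be an integer, and let $0<\varepsilon\le1$. A fatal failure with at most $s$ agents and $\hat\lambda$ links, where*

$$\lambda(s)\le\hat\lambda\le\lambda(s)+\varepsilon\min\{\lambda(s),\ \lambda(s)+s-jc\},$$

*can be found deterministically in time $2^{O(s^2\log^2(2s/\varepsilon))}n^{O(1)}$.*

**Proof.** If $s\ge|\mathscr V\setminus\mathscr R|$, delete all followers. Otherwise, compute the following two failures for each follower $\nu$, and return one with the fewest links among all those computed. Each is fatal and has at most $s$ agents, which gives the lower bound. For the upper bound, it suffices to consider a follower $\nu$ that is isolated by a failure attaining $\lambda(s)$.

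The first failure is obtained by applying Theorem 3 to $\mathscr N_\nu$. Here $\mu_s\le\lambda(s)$ and $\mu_\infty\ge0$, so it has at most $(1+\varepsilon)\lambda(s)$ links.

For the second, add an ordinary arc of capacity one in parallel with each special arc of $\mathscr N_\nu$. Now $c(\mathscr X)$ is the size of the failure defined by $\mathscr X$. Hence $\mu_s\le\lambda(s)+s$ and $\mu_\infty\ge jc$. Theorem 3 gives a failure $(\mathscr F,\mathscr S)$ that isolates $\nu$, with $|\mathscr S|\le s$ and

$$|\mathscr F|+|\mathscr S|\le\lambda(s)+s+\varepsilon\,(\lambda(s)+s-jc). \tag{4}$$

Apply Lemma 3 repeatedly until $|\mathscr S|=s$ or $|\mathscr F|=\ell_\nu$. The size never increases. In the first case, (4) gives $|\mathscr F|\le\lambda(s)+\varepsilon(\lambda(s)+s-jc)$. In the second case, $|\mathscr F|=\ell_\nu\le\lambda(s)$ by Lemma 3. The better of the two failures satisfies the claimed bound. ■

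**Remark 2** Since $\lambda(0)=lc$ and $\lambda(s)=0$ for $s\ge ac$, the whole boundary is obtained to the accuracy (1) in time $2^{O(ac^2\log^2(2ac/\varepsilon))}n^{O(1)}$ whenever $ac\ge1$. No bound on $lc$ is needed.

Two consequences and a limitation of Theorems 3 and 5 follow.

#### 4.2.1 *Exact Decisions*

**Corollary 1** *Let $s\ge1$ and $r+s>jc$, and put $k=\min\{r,\ r+s-jc\}$. Joint $(r,s)$-controllability can be decided exactly in deterministic time $2^{O(s^2\log^2(2s(k+1)))}n^{O(1)}$.*

**Proof.** By (2), one must test whether $\lambda(s)\le r-1$ and whether $\lambda(s-1)\le r$. Apply Theorem 5 at $s$ and at $s-1$ with $\varepsilon=1/(k+1)$, using ordinary minimum cuts for $\lambda(0)$. If the inequality being tested holds, the error in (1) is at most $k/(k+1)<1$, so the estimate is exact. If it does not hold, the estimate also violates it, because the estimate is an upper bound. ■

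The omitted cases are immediate: every pair with $r+s\le jc$ belongs to the region, and $(r,0)$ belongs to it exactly when $r\le lc$.

#### 4.2.2 *Flow Interdiction*

In maximum flow interdiction, each arc of a digraph has a capacity and a removal cost. The task is to remove arcs within a given budget so as to minimize the maximum flow between two given nodes.

**Corollary 2** *For nonnegative integer capacities given in binary, positive integer removal costs, an integer budget $s\ge1$ and $0<\varepsilon\le1$, maximum flow interdiction has a deterministic $(1+\varepsilon)$-approximation that respects the budget. Its running time is $2^{O(s^2\log^2(2s/\varepsilon))}$ times a polynomial in the input length.*

**Proof.** Replace an arc of cost $p$ by an ordinary arc of the same capacity, followed in series by $\min\{p,s+1\}$ parallel special arcs. A cut that separates the tail of the original arc from its head must contain either the ordinary arc or all these special arcs, and either choice is available. By the max-flow min-cut theorem, $\mu_s$ is the optimal interdiction value. Apply Theorem 3, and remove the arcs whose special arcs leave the resulting cut. ■

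#### 4.2.3 *Lower Bounds*

The problem of finding a clique of size $s$ in a graph is NP-hard and W[1]-hard. Under the Exponential Time Hypothesis (ETH), it has no algorithm with running time $\phi(s)n^{o(s)}$ for any computable $\phi$ [17]. The reduction below is that of Bonnet and Cabello [9, Theorem 1], modified so that the follower to be isolated need not be prescribed.

**Proposition 1** *Even with a single leader, deciding joint $(r,s)$-controllability is coNP-hard. For computable $\phi$, it cannot be done in time $\phi(s)n^{O(1)}$ unless $\mathrm{FPT}=\mathrm{W}[1]$. Under ETH, no algorithm approximates $\lambda(s)$ within a factor $1+\varepsilon$ in time $\phi(s)\varepsilon^{-o(s)}n^{O(1)}$.*

**Proof.** Let $s\ge4$, and take a graph with vertex set $\mathscr Y$ and $q\ge\binom s2$ edges. The followers are the elements of $\mathscr Y$, one vertex $z_e$ for each edge $e$, and the vertices of two complete digraphs $\mathscr A$ and $\mathscr D$, each of order $q+s+2$. The remaining links run:

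- from the leader to all of $\mathscr A$, and from all of $\mathscr A$ to all of $\mathscr Y$;
- from the two ends of $e$ to $z_e$;
- from $z_e$ to a vertex $d_e\in\mathscr D$, where the vertices $d_e$ are distinct;
- from all of $\mathscr D$ to every $z_e$.

Consider a failure with at most $q$ links and at most $s$ agents. It cannot destroy $q+s+1$ internally disjoint paths between two survivors. Hence every survivor in $\mathscr A\cup\mathscr Y$ is reachable. Likewise, if one vertex of $\mathscr D$ is reachable, then so are all survivors. The failure is therefore fatal exactly when no vertex of $\mathscr D$ is reachable.

Suppose that a fatal failure of this kind deletes $j$ vertices of $\mathscr Y$, and that they span $p\le\binom j2$ edges. For each of the other $q-p$ edges $e$, it must delete $z_e$, $d_e$, or a link incident with $z_e$. If it has at most $s'$ agents, it thus has at least $q-p-(s'-j)$ links. Moreover, $\binom j2+s-j<\binom s2$ for $0\le j<s$.

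Put $r=q-\binom s2+1$. The preceding bounds show that $\lambda(s-1)>r$, and that $\lambda(s)<r$ forces $j=s$ and $p=\binom s2$. Conversely, deleting an $s$-clique, together with the links $(z_e,d_e)$ of all edges outside it, is fatal and uses $r-1$ links. By (2), the digraph is joint $(r,s)$-controllable exactly when the graph has no $s$-clique. This proves the first two claims. The third follows because $\varepsilon=1/(|\mathscr E|+1)$ makes the approximation exact. ■

## 5 Conclusions

The controllability region of a leader-follower network was studied without the assumption of joint criticality. The digraphs with a triangular region were characterized and shown to be recognizable in polynomial time. For every digraph, both the boundary of the region and its height above the triangle were approximated within a factor $1+\varepsilon$, with the number of failed agents respected exactly. The running time is fixed-parameter tractable in that number and $\varepsilon$. By Proposition 1, exact computation is not fixed-parameter tractable in the number of agents alone unless $\mathrm{FPT}=\mathrm{W}[1]$.

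The constants in Routine 1 are large and have not been optimized, and no claim of practical efficiency is made. A gap also remains between the exponent $O(s^2\log^2(2s/\varepsilon))$ of Theorem 5 and the conditional lower bound. Whether time $\phi(s)\varepsilon^{-O(s)}n^{O(1)}$ can be achieved is left open.
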